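# Quantum Extremal Mechanisms for Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal mechanisms for pointwise maximal leakage (PML) are organized by finitely many privacy regions. For a uniform prior, they turn the whole budget $\varepsilon$ into mutual information only at the region boundaries. We ask whether this remains true when a mechanism may release a quantum state, with $\varepsilon$-PML required for every measurement. We show that classical mechanisms simulate all quantum ones exactly when the data is binary, $\varepsilon$ is in the high-privacy regime, or the constraint is void. For arbitrary priors, we determine the optimal Holevo information to within $(4\log 2)e^{-\varepsilon}$ and show that it equals $\varepsilon$ whenever no symbol has probability above $e^{-\varepsilon}(1-e^{-\varepsilon})$. For a uniform prior on $N$ symbols, we find all $\varepsilon$ at which it equals $\varepsilon$. For $N\ge5$, the middle privacy regions disappear and infinitely many new ones appear near both ends. In each region, we find the exact optimum among mechanisms whose states commute with their average, and we prove a converse for all mechanisms. Finally, we show that there is no quantum cardinality bound: output dimension $d$ typically costs $d^{-2+o(1)}$ in utility.

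## I. Introduction

A privacy guarantee is a budget, and mechanism design asks how much utility that budget can buy. For local differential privacy (LDP), Kairouz, Oh and Viswanath [3] reduced this question to a finite family of extremal mechanisms. Grosse, Saeidian and Oechtering [1] did the same for *pointwise maximal leakage* (PML) [2], which bounds how much any single outcome can help an adversary guess any attribute of the data. They proved a cardinality bound, divided the range of $\varepsilon$ into *privacy regions*, and found closed-form optimal mechanisms for binary data, for the high-privacy regime, and for uniform priors.

Their tradeoff curve [1, Fig. 1(a)] is scalloped. An $\varepsilon$-PML guarantee bounds every information density by $\varepsilon$, so $I(X;Y)\le\varepsilon$. For a uniform prior, the curve touches this bound at the region boundaries and falls below it in between. The cause is arithmetic: equality requires every outcome to narrow the data down to a set of probability exactly $e^{-\varepsilon}$.

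Nothing in the threat model of PML requires the released object to be a classical symbol. A mechanism may release a quantum state, provided the guarantee holds however the adversary measures it. This raises the question studied here: *are the extremal mechanisms and their privacy regions a property of PML, or only of classical outputs?*

### A. Overview and Contributions

With quantum outputs, subsets are replaced by subspaces, and the integers are replaced by the numbers $s$ for which $sI$ is a sum of $N$ projections. Our results are as follows.

- **When classical outputs suffice.** We determine all priors and privacy levels at which every quantum mechanism is a post-processing of a classical one (Theorem 1).
- **Arbitrary priors.** We give a closed form for the optimal Holevo information. It is exact under an explicit condition and is always correct to within $(4\log2)e^{-\varepsilon}$ (Theorem 2).
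- **Uniform priors.** We determine the quantum privacy regions and all levels at which the optimum of [1] can be beaten. Among mechanisms whose states commute with their average, we solve the design problem for every $\varepsilon$ and every $f$-information (Theorem 3).
- **Output dimension.** We show that the optimum need not be attained in any finite dimension, and we find the exponent at which it is approached (Theorem 4).

We do not determine the unrestricted optimum *inside* the new regions. There our upper and lower bounds differ by at most $1/(e(N-1))$.

### B. Other Related Works

Later work on PML mechanisms considers worst-case utility [10] and leakage envelopes [11], with classical outputs. Quantum outputs have been studied for LDP. They do not help for binary data [4], are not classically simulable in general [5], and give an advantage in the high-privacy limit [6], where tight fusion frames also appear. For PML, we find that the high-privacy regime admits no advantage.

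The quantity constrained in (5) below is familiar from maximum-confidence discrimination [9]. Farokhi [7] uses it to bound maximal quantum leakage and Holevo information, and [8] studies tight frames as encodings for maximal quantum leakage. To our knowledge, utility has not been optimized under this constraint before.

Scalar sums of projections were classified by Kruglyak, Rabanovich and Samoilenko [12]. Prescribed ranks are treated in [13], [14], and prescribed weights, through Horn's inequalities, in [15]. Our constructions combine the balancing theorem of Klyachko and Totaro [16], [17] with a dimension count of the kind used for quiver representations [18], [19]. Our converse combines a Harder–Narasimhan decomposition [17] with the slicing of a state into spectral projections, as in [20]. The resulting bound has the shape of the classical Feder–Merhav bound [21]. The use of irrational sums of projections to rule out finite dimensions comes from [22].

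### C. Outline of the Paper

Section II collects the background. Section III sets up the design problem and compares it with the classical one. Section IV presents the optimal mechanisms, and Section V concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notation

The private data $X$ takes values in $[N]=\{1,\dots,N\}$, $N\ge2$, with probabilities $\pi_x=P_X(x)>0$. The smallest and largest of these are $p_{\min}$ and $p_{\max}$. Logarithms are natural, $\varepsilon>0$, and
$$t:=e^{-\varepsilon}.$$

Hilbert spaces are finite-dimensional, and projections are orthogonal. We write $\Pi_W$ for the projection onto a subspace $W$, $A\preceq B$ if $B-A$ is positive semidefinite, and $A_+$ for the positive part of a Hermitian matrix $A$. A *state* is a positive semidefinite matrix of trace one. A *measurement* is a finite family $M_y\succeq0$ with $\sum_yM_y=I$. The von Neumann entropy and quantum relative entropy are denoted by $S$ and $D$. For real $u$, $\|u\|$ is the distance from $u$ to the nearest integer.

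### B. Pointwise Maximal Leakage

By [2, Theorem 1], a classical mechanism $P_{Y|X}$ satisfies $\varepsilon$-PML if and only if
$$P_{Y|X=x}(y)\le e^{\varepsilon}P_Y(y)\quad\text{for all }x,y. \tag{1}$$
The constraint is void for $\varepsilon\ge\varepsilon_{\max}:=-\log p_{\min}$. We call $\varepsilon\le\varepsilon_1:=-\log(1-p_{\min})$ the *high-privacy regime*.

Let $I^*(\varepsilon)$ be the largest mutual information subject to (1). It is attained by [1, Theorem 1]. For a uniform prior and $\varepsilon\le\log N$, put $s:=Nt\in[1,N)$. The boundaries of the privacy regions are the integer values of $s$, where $I^*(\varepsilon)=\varepsilon$. Otherwise, by [1, Theorem 4 and Corollary 1],
$$I^*(\varepsilon)=F(\lfloor s\rfloor,\lceil s\rceil),\qquad F(a,b):=\varepsilon-\frac{s-a}{s}\log\frac{b-a}{s-a}. \tag{2}$$

### C. Sums of Projections

Let $\Sigma_3=\{0,1,\tfrac32,2,3\}$. For $N\ge4$, define
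$$s_0=0,\qquad s_1=1,\qquad s_{j+2}=1+\frac1{N-1-s_j}.$$
This sequence increases to $\alpha_N=\tfrac12\bigl(N-\sqrt{N^2-4N}\bigr)\le2$. Set
$$\Sigma_N=\{s_j\}_{j\ge0}\ \cup\ [\alpha_N,N-\alpha_N]\ \cup\ \{N-s_j\}_{j\ge0}. \tag{3}$$

**Fact 1** ([12]). *Let $N\ge3$. There exist $N$ projections with sum $cI$ on some nonzero finite-dimensional space if and only if $c\in\Sigma_N\cap\mathbb Q$.*

The projections can be given equal ranks by taking the direct sum of their $N$ cyclic shifts.

**Definition 1** (Semistability). Subspaces $U_1,\dots,U_n\subseteq\mathbb C^d$ with weights $w_i\ge0$ are *semistable of slope $c$* if
$$\sum_i w_i\dim(U_i\cap W)\le c\dim W \tag{4}$$
for every subspace $W$, with equality for $W=\mathbb C^d$.

The next lemma is standard. Appendix A derives it in the form we need.

**Lemma 1.**

(a) *If $U_1,\dots,U_n$ are semistable of slope $c$ for positive weights, there are projections $\Pi_i$ on $\mathbb C^d$ with $\sum_iw_i\Pi_i=cI$ and $\operatorname{rank}\Pi_i=\dim U_i$, such that $\Pi_i\preceq\Pi_j$ whenever $U_i\subseteq U_j$.*

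(b) *If projections satisfy $\sum_iw_i\Pi_i=cI$, then almost every tuple of subspaces with $\dim U_i=\operatorname{rank}\Pi_i$ is semistable of slope $c$.*

## III. The Privacy-utility Tradeoff Problem

### A. The Mechanism Design Problem

A *quantum mechanism* assigns a state $\rho_x$ to each $x\in[N]$. We write $\bar\rho=\sum_x\pi_x\rho_x$ and restrict the space to the support of $\bar\rho$. Classical mechanisms are those with diagonal states.

**Definition 2.** A quantum mechanism satisfies *$\varepsilon$-PML* if, for every measurement $(M_y)$, the classical mechanism $P_{Y|X=x}(y)=\operatorname{Tr}\rho_xM_y$ satisfies $\varepsilon$-PML.

By (1), this is equivalent to
$$\rho_x\preceq e^{\varepsilon}\bar\rho\quad\text{for all }x. \tag{5}$$
The guarantee for one record also holds against joint measurements on the outputs of $n$ independent records, because $\rho_x\otimes\bar\rho^{\otimes(n-1)}\preceq e^\varepsilon\bar\rho^{\otimes n}$.

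Our main utility is the mutual information between $X$ and the output, that is, the Holevo information
$$\chi=\sum_x\pi_xD(\rho_x\|\bar\rho),\qquad \chi^*(\varepsilon):=\sup\{\chi:\text{(5) holds}\}. \tag{6}$$
The supremum runs over all dimensions. Operationally, $\chi$ is the rate by which the outputs shorten a lossless description of independent records [24]. Measuring each output on arrival gives a classical mechanism, so an advantage can only go to a receiver who keeps the states.

We call a mechanism *flat* if every $\rho_x$ commutes with $\bar\rho$. The states need not commute with one another. Classical mechanisms are flat, and so are all mechanisms with maximally mixed $\bar\rho$. For a flat mechanism and a continuous convex $f$ on $[0,\infty)$, the $f$-information has the unambiguous extension
$$I_f=\sum_x\pi_x\operatorname{Tr}\bar\rho\,f(\bar\rho^{-1}\rho_x).$$
The choice $f(u)=u\log u$ gives $\chi$.

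### B. Characterization of the Optimization Region

The lift vectors of [1], scaled by $t$, form the polytope
$$V=\Bigl\{z\in[0,1]^N:\sum_x\pi_xz_x=t\Bigr\}.$$
Their quantum counterparts are the *lift operators* $Z_x=t\,\bar\rho^{-1/2}\rho_x\bar\rho^{-1/2}$. Under (5), they satisfy
$$0\preceq Z_x\preceq I,\qquad\sum_x\pi_xZ_x=tI, \tag{7}$$
and $\operatorname{Tr}\bar\rho Z_x=t$. Conversely, any operators and full-rank state with these properties define an $\varepsilon$-PML mechanism. Condition (7) says exactly that $(\langle v,Z_xv\rangle)_x\in V$ for every unit vector $v$.

### C. Relation to Classical Mechanisms

Following the terminology of [5], we call a mechanism *essentially classical* if $\rho_x=\sum_yP_{Y|X=x}(y)\sigma_y$ for some states $\sigma_y$ and some classical $\varepsilon$-PML mechanism $P_{Y|X}$. Such a mechanism has no advantage for any utility that obeys data processing.

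**Theorem 1.** *All quantum $\varepsilon$-PML mechanisms are essentially classical if and only if $N=2$, $\varepsilon\le\varepsilon_1$, or $\varepsilon\ge\varepsilon_{\max}$. In these cases, one classical mechanism simulates all of them.*

The proof, given in Appendix B, rests on a theorem of Fritz, Netzer and Thom [23]. In particular, the binary and high-privacy mechanisms of [1, Theorems 2 and 3] remain optimal among quantum mechanisms.

## IV. Optimal Privacy Mechanisms

We first construct mechanisms that use the whole budget. For uniform priors, we then determine when this is impossible, what can be achieved instead, and how large the output must be.

### A. Optimal Mechanisms for Arbitrary Priors

Suppose that projections $\Pi_x$ of a common rank $k$ on $\mathbb C^d$ satisfy
$$\sum_x\pi_x\Pi_x=tI. \tag{8}$$
Then $k=td$. The *projection mechanism* $\rho_x=\Pi_x/k$ has $\bar\rho=I/d$, satisfies $\varepsilon$-PML, and achieves $\chi=\varepsilon$.

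**Remark 1.** A projection mechanism maximizes $\mathbb D(\rho_x\|\bar\rho)$ for every $x$ and every divergence $\mathbb D$ that obeys data processing. Indeed, under (5) we can write $\bar\rho=t\rho_x+(1-t)\omega_x$ for a state $\omega_x$. Hence $(\rho_x,\bar\rho)$ is the image under a channel of the pair of distributions $(1,0)$ and $(t,1-t)$. For a projection mechanism, the measurement $\{\Pi_x,I-\Pi_x\}$ produces exactly this pair.

**Proposition 1.**

(a) *If $t=k/d$ and $p_{\max}\le t(1-t)$, then (8) has a solution with rank-$k$ projections on $\mathbb C^d$.*

(b) *If (8) has an equal-rank solution for some distribution on $[N]$, with zero entries allowed, then it has one for every prior majorized by that distribution.*

The proof is in Appendix C. No arithmetic relation between $t$ and the prior is needed.

To handle likely symbols as well, note that $\max\{t,\pi_x\}\rho_x\preceq\bar\rho$. The argument of Remark 1 therefore gives
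$$\chi^*(\varepsilon)\le H_\varepsilon(X):=\sum_x\pi_x\min\Bigl\{\varepsilon,\log\frac1{\pi_x}\Bigr\}. \tag{9}$$

**Theorem 2.** *Let $P_X$ be arbitrary, and let $L=\{x:\pi_x<t\}$ and $\mu=P_X(L)$.*

(a) *If $p_{\max}\le t(1-t)$, then $\chi^*(\varepsilon)=\varepsilon$.*

(b) *More generally, if $\pi_x\le t(1-t/\mu)$ for all $x\in L$, then $\chi^*(\varepsilon)=H_\varepsilon(X)$.*

(c) *In all cases, $0\le H_\varepsilon(X)-\chi^*(\varepsilon)\le(4\log2)e^{-\varepsilon}$.*

The proof is in Appendix D. A classical mechanism with $I(X;Y)=\varepsilon$ has all its scaled lift vectors in $\{0,1\}^N$, so $t$ must be the probability of a set of symbols. In case (a), the quantum optimum is therefore strictly larger for all but finitely many $\varepsilon$.

Part (c) fails for classical mechanisms. For a uniform prior and $e^\varepsilon=2N/3$, equation (2) gives $H_\varepsilon(X)-I^*(\varepsilon)=\frac13\log2$, however large $N$ is.

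### B. Quantum Privacy Regions

From now on, the prior is uniform, $N\ge3$, and $s=Ne^{-\varepsilon}\in[1,N)$. A *quantum privacy region* is a connected component $(a,b)$ of $[1,N]\setminus\Sigma_N$. Its endpoints are rational. For $s\in(a,b)$, define $r\in(0,1)$ by
$$s=(1-r)a+rb.$$

Classically, every $z\in V$ is majorized by a vector consisting of $\lfloor s\rfloor$ ones, one fractional entry, and zeros. The next lemma is the matrix version of this statement.

**Lemma 2.** *Let $s$ lie in the region $(a,b)$, and let $Z_1,\dots,Z_N$ on $\mathbb C^d$ satisfy $0\preceq Z_x\preceq I$ and $\sum_xZ_x=sI$. Then, for every continuous convex $\phi$ on $[0,1]$,*
$$\frac1d\sum_x\operatorname{Tr}\phi(Z_x)\le a\,\phi(1)+(b-a)\,\phi(r)+(N-b)\,\phi(0). \tag{10}$$
*For a suitable $d$, there is such a tuple with $\operatorname{Tr}Z_x=td$ for all $x$ that gives equality for all $\phi$.*

The proof is in Appendix E.

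### C. Optimal Mechanisms for Uniform Priors

**Theorem 3.** *For a uniform prior, $\chi^*(\varepsilon)=\varepsilon$ if and only if $s\in\Sigma_N$. In that case, the supremum of $I_f$ over flat $\varepsilon$-PML mechanisms is $tf(e^\varepsilon)+(1-t)f(0)$. If instead $s$ lies in a region $(a,b)$, the following hold.*

(a) *One mechanism maximizes every $I_f$ among flat $\varepsilon$-PML mechanisms. It achieves*
$$I_f=\frac aNf(e^\varepsilon)+\frac{b-a}Nf(re^\varepsilon)+\frac{N-b}Nf(0),\qquad\chi=F(a,b). \tag{11}$$

(b) *With $\lambda=(1-r)a/s$, every $\varepsilon$-PML mechanism, flat or not, satisfies*
$$\chi\le\lambda\log\frac Na+(1-\lambda)\log\frac Nb<\varepsilon. \tag{12}$$

The proof is in Appendix F. The value $F(a,b)$ is the classical formula (2) with the integers replaced by $\Sigma_N$.

Since $\lambda\frac Na+(1-\lambda)\frac Nb=e^\varepsilon$, the bound (12) is the chord across the region when utility is plotted against $e^\varepsilon$. The theorem thus determines the least concave majorant of $\chi^*$ in that variable. It also shows that the interval in Theorem 2(a) cannot be extended for uniform priors with $N\ge4$, because $1/N\le t(1-t)$ means exactly $s\in[\alpha_N,N-\alpha_N]$.

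**Corollary 1.** *For a uniform prior, $\chi^*(\varepsilon)>I^*(\varepsilon)$ if and only if $1<s<N-1$ and $s$ is not an integer. For $N\ge4$, the function $\chi^*$ is non-differentiable at infinitely many points.*

*Proof.* At integer $s$, both optima equal $\varepsilon$. For $s\ge N-1$, Theorem 1 applies. Now let $s\in(1,N-1)$ be a non-integer. If $s\in\Sigma_N$, then $\chi^*=\varepsilon>I^*$. Otherwise, the region $(a,b)$ containing $s$ is a proper subinterval of $(\lfloor s\rfloor,\lceil s\rceil)$, because $\Sigma_N$ contains $0,\dots,N$ and meets $(k,k+1)$ for $1\le k\le N-2$. The function $u\log(1+v/u)$ is strictly increasing in both $u=s-a$ and $v=b-s$. Hence $F(a,b)>I^*$.

Finally, $\chi^*$ lies below the chords (12) and touches them at every corner where two regions meet. For $N\ge4$, there are infinitely many such corners. ∎

**Example 1.** Take $N=4$ and $\varepsilon=\log3$, as in [1, Example 2]. The optimal classical mechanism achieves $0.824$ nats. Let $v_1,\dots,v_4\in\mathbb R^3$ be the unit vectors pointing to the vertices of a regular tetrahedron, and let $\rho_x=v_xv_x^T$. Then $\bar\rho=I/3$, so this mechanism satisfies the same guarantee. It achieves $\log3=1.099$ nats.

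For $N=4$, the whole budget can be used exactly when $e^\varepsilon=2$ or $e^\varepsilon=2\pm2/j$ for a positive integer $j$. Classically, this requires $e^\varepsilon\in\{\frac43,2,4\}$.

**Remark 2.** In every region contained in $(1,N-1)$, mechanisms that are not flat do strictly better than $F(a,b)$; see Appendix F. So (12) cannot be obtained by reducing to flat mechanisms. These regions have length at most $1/(N-1)$. Therefore
$$\varepsilon-F(a,b)=\frac{b-a}s\,r\log\frac1r\le\frac1{e(N-1)},$$
which also bounds the distance between (11) and (12).

### D. Output Dimension

Classically, $N$ output symbols always suffice [1, Theorem 1]. Let $\chi_d^*(\varepsilon)$ be the optimum when the output consists of a $d$-dimensional quantum system and an arbitrary finite classical register. That is, the states are simultaneously block diagonal with blocks of size at most $d$. In particular, $\chi_1^*=I^*$.

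**Theorem 4.** *Let the prior be uniform and $t(1-t)>1/N$, so that $\chi^*(\varepsilon)=\varepsilon$.*

(a) *If $t=k/d$, then $\chi_d^*(\varepsilon)=\varepsilon$.*

(b) *If $t$ is irrational, then for every $d$,*
$$\varepsilon-\chi_d^*(\varepsilon)\ge\Bigl(2sd\sum_{m=1}^d\frac1{\|ms\|}\Bigr)^{-1}>0. \tag{13}$$

(c) *If $\inf_{m\ge1}m^{1+\gamma}\|mt\|>0$ for every $\gamma>0$, then $\varepsilon-\chi_d^*(\varepsilon)=d^{-2+o(1)}$ as $d\to\infty$.*

The proof is in Appendix G. By the Borel–Cantelli lemma, the hypothesis of (c) holds for almost every $\varepsilon$. For those values, coming within $\delta$ of the optimum takes $(\frac12+o(1))\log_2(1/\delta)$ qubits.

### E. Numerical Results

Table I evaluates the formulas above. Where the last two columns agree, their common value is $\chi^*(\varepsilon)$.

**Table I.** Mutual information in nats for uniform priors.

| $N$ | $e^\varepsilon$ | Classical optimum [1] | Flat optimum | Upper bound |
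|---|---|---|---|---|
| 3 | 2 | 0.462 | 0.693 | 0.693 |
| 3 | 2.4 | 0.598 | 0.737 | 0.855 |
| 4 | 2.8 | 0.775 | 0.992 | 1.028 |
| 4 | 3 | 0.824 | 1.099 | 1.099 |
| 10 | 4 | 1.248 | 1.386 | 1.386 |
| 10 | 8 | 1.802 | 2.079 | 2.079 |

## V. Conclusions

The binary and high-privacy mechanisms of [1] stay optimal when quantum outputs are allowed. The remaining privacy regions and the cardinality bound depend on the output being classical. When no symbol is too likely, quantum mechanisms convert the whole budget into mutual information. For uniform priors, they fail to do so exactly on the gaps of $\Sigma_N$. The value of $\chi^*$ in the gaps inside $(1,N-1)$ remains open, and by Remark 2, finding it will require mechanisms that are not flat.

## Appendix

### A. Proof of Lemma 1

For subspaces $U$ and $W\subseteq W'$, we have
$$\dim\bigl(((U+W)/W)\cap(W'/W)\bigr)=\dim(U\cap W')-\dim(U\cap W). \tag{14}$$

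(a) We use induction on $d$. Suppose first that (4) is strict for all $W$ other than $0$ and $\mathbb C^d$. For rational weights, the theorem of Klyachko and Totaro, in the form [17, Theorem 3.5], then gives an inner product for which the projections onto the $U_i$ have weighted sum $cI$. Writing them in an orthonormal basis proves the claim.

For real weights, note that (4) consists of finitely many distinct inequalities. They stay strict for nearby rational weights and the corresponding slope. We pass to a convergent subsequence of the resulting projections, which preserves ranks and order relations.

Suppose instead that equality holds in (4) for some $W\ne0,\mathbb C^d$. The subspaces $U_i\cap W$ of $W$ are semistable of slope $c$. By (14), so are the subspaces $(U_i+W)/W$ of $\mathbb C^d/W$. Both families inherit the inclusions among the $U_i$. Apply the induction hypothesis to each and take the direct sum.

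(b) The ranges $U_i$ of the $\Pi_i$ are semistable, because $\dim(U_i\cap W)\le\operatorname{Tr}\Pi_i\Pi_W$. Fix integers $m$ and $j_i$ with $\sum_iw_ij_i>cm$. The tuples that admit an $m$-dimensional $W$ with $\dim(U_i\cap W)\ge j_i$ for all $i$ form a Zariski-closed set, since the Grassmannian of such $W$ is projective. This set misses one tuple, and a product of Grassmannians is irreducible, so the set has measure zero. Only finitely many choices of $m$ and $j_i$ are relevant. ∎

### B. Proof of Theorem 1

The polytope $V$ has dimension $N-1$ and contains $t\mathbf1$ in its relative interior.

*Step 1: $V$ is a simplex exactly in the stated cases.* For $N=2$, it is a segment. If $t\ge1-p_{\min}$, the constraints $z_x\ge0$ are redundant. If $t\le p_{\min}$, the constraints $z_x\le1$ are redundant. In each case, $V$ is a simplex.

Now let $N\ge3$ and $p_{\min}<\min\{t,1-t\}$. If $\pi_x<1-t$, there is a point of $V$ with $z_x=0$ and all other coordinates in $(0,1)$, so $z_x=0$ defines a facet. Likewise, $z_x=1$ defines a facet if $\pi_x<t$. These points also show that the facets are distinct.

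If $p_{\max}<\max\{t,1-t\}$, every symbol contributes a facet and the least likely one contributes two. Otherwise, the other $N-1\ge2$ symbols have total probability at most $\min\{t,1-t\}$, and each contributes two facets. Either way, there are at least $N+1$ facets, so $V$ is not a simplex.

*Step 2: the simplex case.* Let $z(1),\dots,z(N)$ be the vertices, and let $\beta_y$ be the affine functions giving barycentric coordinates. For a mechanism with lift operators $Z_x$, put $M_y=\beta_y(Z_1,\dots,Z_N)$. Evaluating on unit vectors shows that $(M_y)$ is a measurement and that
$$Z_x=\sum_yz_x(y)M_y. \tag{15}$$
Moreover, $q_y:=\operatorname{Tr}\bar\rho M_y=\beta_y(t\mathbf1)>0$. Hence
$$\rho_x=\sum_y\frac{q_yz_x(y)}t\,\sigma_y,\qquad\sigma_y=\frac{\bar\rho^{1/2}M_y\bar\rho^{1/2}}{q_y}.$$
The coefficients $q_yz_x(y)/t$ form a classical $\varepsilon$-PML mechanism with output distribution $q$, and they do not depend on $(\rho_x)$.

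*Step 3: the remaining case.* We use the following result of [23], stated there for polyhedral cones. If a polytope $V$ is not a simplex, there are Hermitian matrices $Z_x$ on some $\mathbb C^d$ with $(\langle v,Z_xv\rangle)_x\in V$ for all unit vectors $v$ that have no representation (15) with points $z(y)\in V$ and a measurement $(M_y)$.

The point $\bar z=(\operatorname{Tr}Z_x/d)_x$ lies in $V$. Choose $q\in(0,1)$ and $z'\in V$ with $q\bar z+(1-q)z'=t\mathbf1$. Then
$$\rho_x=\frac1t\Bigl(\frac qdZ_x\oplus(1-q)z_x'\Bigr)$$
is an $\varepsilon$-PML mechanism with lift operators $Z_x\oplus z_x'$. If it were essentially classical, these operators would have the form (15), with
$$z_x(y)=\frac{t\,P_{Y|X=x}(y)}{P_Y(y)},\qquad M_y=P_Y(y)\,\bar\rho^{-1/2}\sigma_y\bar\rho^{-1/2}.$$
Compressing to $\mathbb C^d$ gives a contradiction. ∎

### C. Proof of Proposition 1

(a) Fix a subspace $W$ of dimension $m$, with $0<m<d$. The $k$-dimensional subspaces $U$ with $\dim(U\cap W)=j$, if there are any, form a variety of dimension $j(m-j)+(k-j)(d-k)$. Its codimension in the Grassmannian is $j(d-m-k+j)$. The subspace $W$ itself ranges over a variety of dimension $m(d-m)$.

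It follows that, for almost every tuple of $k$-dimensional subspaces $U_1,\dots,U_N$, every $W$ satisfies
$$\sum_xj_x(d-m-k+j_x)\le m(d-m),\qquad j_x:=\dim(U_x\cap W). \tag{16}$$
Fix such a tuple, and write $j_x=tm+u_x$. Since $k=td$,
$$j_x(d-m-k+j_x)=t(1-t)m(d-m)+\bigl(tm+(1-t)(d-m)\bigr)u_x+u_x^2.$$
The left side is nonnegative. By (16), its average with weights $\pi_x$ is at most $p_{\max}m(d-m)\le t(1-t)m(d-m)$. Therefore $\sum_x\pi_xu_x\le0$, which says
$$\sum_x\pi_x\dim(U_x\cap W)\le t\dim W.$$
So the tuple is semistable of slope $t$, and Lemma 1(a) applies.

(b) By Lemma 1(b), almost every tuple of $k$-dimensional subspaces is semistable of slope $t$ for all permutations of the given distribution at once. A majorized prior is a convex combination of these permutations, and (4) is linear in the weights. Lemma 1(a) finishes the proof. ∎

### D. Proof of Theorem 2

The upper bounds follow from (9).

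(a) For rational $t$, use Proposition 1(a). The values of $t$ with $p_{\max}\le t(1-t)$ form a closed interval centered at $\frac12$. So an irrational $t$ in this interval is a limit of rational $t'$ in it.

If $t'>t$, the projection mechanism for $t'$ satisfies $\varepsilon$-PML and achieves $\log(1/t')$. If $t'<t$, replace its states by $(1-\delta)\rho_x+\delta I/d$, where $(1-\delta)/t'+\delta=1/t$. The new mechanism satisfies $\varepsilon$-PML and achieves $(t'/t)\varepsilon+(1-t')\delta\log\delta$. Both values tend to $\varepsilon$ as $t'\to t$. These mechanisms are flat, and their $I_f$ tends to $tf(e^\varepsilon)+(1-t)f(0)$.

(b), (c) If $L$ is empty, release $X$ itself. Otherwise, give the symbols outside $L$ mutually orthogonal pure states. Each of them satisfies (5) and contributes $-\pi_x\log\pi_x$ to $\chi$.

Call $\tau\in(0,1]$ *available* if the conditional prior $(\pi_x/\mu)_{x\in L}$ admits $\log(1/\tau)$-PML mechanisms with Holevo information arbitrarily close to $\log(1/\tau)$. Use such a mechanism for the symbols in $L$, on a further orthogonal space. On that space, $\bar\rho$ is $\mu$ times the conditional average state. So the whole mechanism satisfies (5) if $\mu\tau\ge t$, and then
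$$H_\varepsilon(X)-\chi^*(\varepsilon)\le\mu\log\frac{\mu\tau}t. \tag{17}$$
Under the hypothesis of (b), $\tau=t/\mu$ is available by (a). This proves (b).

For (c), note that all conditional probabilities are below $t/\mu$. There are four cases.

1. If $\mu\ge4t$, choose $\tau\le\frac12$ with $\tau(1-\tau)=t/\mu$. It is available by (a), and $t\le\mu\tau\le2t$. The bound (17) equals $-\mu\log(1-\tau)\le2\mu\tau\log2\le4t\log2$.
2. If $2t\le\mu<4t$, the conditional prior is majorized by $(\frac12,\frac12,0,\dots,0)$. So $\tau=\frac12$ is available by Proposition 1(b), and (17) is at most $4t\log2$.
3. If $t\le\mu<2t$, take $\tau=1$, which corresponds to a constant mechanism. Then (17) is at most $2t\log2$.
4. If $\mu<t$, pick $h\notin L$ and use a classical mechanism. Symbols in $L$ release a new symbol $*$. The symbol $h$ releases $*$ with probability $(t-\mu)/\pi_h$. In all other cases, $X$ is released. Since $P_Y(*)=t$, condition (1) holds. The mutual information is $H_\varepsilon(X)-(t-\mu)\log\frac t{t-\mu}\ge H_\varepsilon(X)-t/e$. ∎

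### E. Proof of Lemma 2

*The inequality.* We first show that
$$\sum_x\operatorname{Tr}(Z_x-rI)_+\le(1-r)ad. \tag{18}$$
Let $U_x$ be the span of the eigenvectors of $Z_x$ with eigenvalue above $r$, and let $\nu(W)=\sum_x\dim(U_x\cap W)$. Among the subspaces that maximize $\nu(W)-b\dim W$, choose $W$ of largest dimension. Comparing with the zero subspace gives
$$\nu(W)\ge b\dim W. \tag{19}$$

If $W\ne\mathbb C^d$, choose $W'\supsetneq W$ to maximize
$$c=\frac{\nu(W')-\nu(W)}{\dim W'-\dim W}.$$
The choice of $W$ gives $c<b$. By (14) and the choice of $W'$, the images of the subspaces $U_x\cap W'$ in $W'/W$ are semistable of slope $c$ for unit weights. Lemma 1(a) and Fact 1 give $c\in\Sigma_N$, and hence $c\le a$. Since $\mathbb C^d$ was a candidate for $W'$,
$$\nu(\mathbb C^d)-\nu(W)\le a(d-\dim W). \tag{20}$$
This also holds if $W=\mathbb C^d$.

Now split $U_x$ into $U_x\cap W$ and its orthogonal complement in $U_x$. Use $\Pi_{U_x\cap W}\preceq\Pi_W$ on the first part and $Z_x\preceq I$ on the second. This gives
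$$\operatorname{Tr}(Z_x-rI)_+\le\operatorname{Tr}Z_x\Pi_W-r\dim(U_x\cap W)+(1-r)\bigl(\dim U_x-\dim(U_x\cap W)\bigr).$$
Summing over $x$ and using (19) and (20), we obtain
$$\sum_x\operatorname{Tr}(Z_x-rI)_+\le(s-rb)\dim W+(1-r)a(d-\dim W)=(1-r)ad.$$
This proves (18).

Thus (10) holds for $\phi(z)=(z-r)_+$. It holds with equality for $\phi(z)=1$ and $\phi(z)=z$. A convex $\phi$ lies below its piecewise linear interpolant at $0,r,1$, which has the form $c_0+c_1z+c_2(z-r)_+$ with $c_2\ge0$. This proves (10).

*Equality.* Apply Fact 1 to $a$ and $b$, with equal ranks. After tensoring with identities, both families act on the same $\mathbb C^d$, with ranks $ad/N$ and $bd/N$.

Choose independent, uniformly random pairs $U_x^-\subset U_x^+$ of these dimensions. By Lemma 1(b), the tuples $(U_x^-)$ and $(U_x^+)$ are almost surely semistable of slopes $a$ and $b$. Give each $U_x^-$ weight $1-r$ and each $U_x^+$ weight $r$. The $2N$ subspaces are then semistable of slope $s$.

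Lemma 1(a) gives projections $\Pi_x^-\preceq\Pi_x^+$ for which the operators
$$Z_x=(1-r)\Pi_x^-+r\Pi_x^+ \tag{21}$$
sum to $sI$. Each $Z_x$ has the eigenvalues $1$, $r$ and $0$, with multiplicities $ad/N$, $(b-a)d/N$ and $(N-b)d/N$. So $\operatorname{Tr}Z_x=td$, and (10) is an equality for every $\phi$. ∎

### F. Proof of Theorem 3 and Remark 2

Let $s\in\Sigma_N$. If $s$ is rational, Fact 1 gives a projection mechanism. If not, then $s\in[\alpha_N,N-\alpha_N]$, and we use the flat mechanisms from the proof of Theorem 2(a). The matching upper bounds follow from (9) and, for $I_f$, from $f(z/t)\le zf(e^\varepsilon)+(1-z)f(0)$ on $[0,1]$. The "only if" statement follows from part (b).

(a) For a flat mechanism, the lift operators preserve each eigenspace of $\bar\rho$. Apply (10) with $\phi(z)=f(z/t)$ on each eigenspace, and average with the weights that $\bar\rho$ gives to the eigenspaces. This bounds $I_f$ by the value in (11). The mechanism $\rho_x=Z_x/(td)$, with $Z_x$ from (21), has $\bar\rho=I/d$ and attains it. For $f(u)=u\log u$, the value is $\varepsilon+\frac{b-a}sr\log r=F(a,b)$.

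(b) Take any $\varepsilon$-PML mechanism, with lift operators $Z_x$, and define the state
$$G=\frac1s\bigoplus_xZ_x^{1/2}\bar\rho\,Z_x^{1/2}.$$
Its $x$-th block has the same spectrum as $\bar\rho^{1/2}Z_x\bar\rho^{1/2}/s=\rho_x/N$. Therefore
$$\chi=\log N+S(\bar\rho)-S(G). \tag{22}$$

For $v>0$, let $Q_v$ be the projection onto the eigenvectors of $\bar\rho$ with eigenvalue above $v$, and let $m_v$ be its rank. Since $\bar\rho=\int_0^\infty Q_v\,dv$, we have
$$sG=\int_0^\infty G_v\,dv,\qquad G_v:=\bigoplus_xZ_x^{1/2}Q_vZ_x^{1/2}.$$
The nonzero eigenvalues of $G_v$ are those of the compressions $Q_vZ_xQ_v$. These satisfy the hypotheses of Lemma 2 on the range of $Q_v$. Hence $G_v\preceq I$, $\operatorname{Tr}G_v=sm_v$, and $\operatorname{Tr}(G_v-rI)_+\le(1-r)am_v$ by (18). For any projection $R$ of rank $n$, it follows that
$$\begin{aligned}\operatorname{Tr}RG_v&\le\min\{n,\ rn+(1-r)am_v,\ sm_v\}\\&=(1-r)\min\{n,am_v\}+r\min\{n,bm_v\}.\end{aligned} \tag{23}$$

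For $c,\theta>0$, splitting the integral at $v=c\theta$ gives
$$\int_0^\infty\min\{n,cm_v\}\,dv\le c\theta n+c\operatorname{Tr}(\bar\rho-c\theta I)_+.$$
Integrate (23), use this bound with $c=a$ and $c=b$, and divide by $s$. Taking $R$ to be the projection onto the eigenvectors of $G$ with eigenvalue above $\theta$, we obtain
$$\operatorname{Tr}(G-\theta I)_+\le\lambda\operatorname{Tr}(\bar\rho-a\theta I)_++(1-\lambda)\operatorname{Tr}(\bar\rho-b\theta I)_+. \tag{24}$$

For any state $\omega$, integrating one eigenvalue at a time shows that, as $\delta\to0$,
$$\int_\delta^\infty\operatorname{Tr}(\omega-c\theta I)_+\frac{d\theta}\theta=-S(\omega)-\log(c\delta)-1+O(\delta).$$
Applying this to the three terms of (24) gives
$$S(G)\ge S(\bar\rho)+\lambda\log a+(1-\lambda)\log b.$$
Together with (22), this is the first inequality in (12). The second follows from $\lambda\frac Na+(1-\lambda)\frac Nb=e^\varepsilon$ and the strict concavity of the logarithm. ∎

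*Proof of Remark 2.* Take $Z_x$ from (21), and put $E_x=Z_x/s$ and $\eta(u)=-u\log u$. For a full-rank state $\omega$, let
$$\rho_x=\bigoplus_{j=1}^N\omega^{1/2}E_{x+j}\,\omega^{1/2},$$
with indices modulo $N$. Then $\bar\rho=\bigoplus_j\omega/N$, so (5) holds, and
$$\chi=\log N+S(\omega)-\sum_x\operatorname{Tr}\eta\bigl(E_x^{1/2}\omega E_x^{1/2}\bigr).$$
At $\omega=I/d$, this equals $F(a,b)$. Its derivative there in a traceless Hermitian direction $K$ is
$$-\operatorname{Tr}K\sum_x\eta(E_x)=-\frac{\eta(r)}s\operatorname{Tr}K\sum_x(\Pi_x^+-\Pi_x^-).$$
The last sum is nonzero and has rank at most $(b-a)d<d$, so it is not a multiple of $I$. Some $K$ therefore increases $\chi$.

For the lengths of the regions, the case $N=3$ is immediate. For $N\ge4$, we have $s_2-s_1=\frac1{N-1}$ and $s_3-s_2=\frac1{(N-1)(N-2)}$, and the map $s_j\mapsto s_{j+2}$ is 1-Lipschitz on $[0,\alpha_N]$. ∎

### G. Proof of Theorem 4

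Part (a) is Proposition 1(a).

(b) The relative entropy is at most the sandwiched Rényi divergence of order two [25]:
$$D(\rho\|\sigma)\le\log\operatorname{Tr}\bigl(\sigma^{-1/4}\rho\,\sigma^{-1/4}\bigr)^2.$$
Put $\mathcal E=\sum_x\operatorname{Tr}\bar\rho^{1/2}Z_x\bar\rho^{1/2}(I-Z_x)$. By the concavity of the logarithm,
$$\chi\le\log\frac{s-\mathcal E}{Nt^2}=\varepsilon+\log\Bigl(1-\frac{\mathcal E}s\Bigr)\le\varepsilon-\frac{\mathcal E}s. \tag{25}$$

The quantity $\mathcal E$ is a sum over the blocks of the mechanism. Consider one block, of size $d'\le d$, on which $\bar\rho$ has trace $q$. On this block, write $\bar\rho^{1/2}=\sum_{m=1}^{d'}c_mQ_m$, where $c_m\ge0$ and the $Q_m$ are nested projections of rank $m$. The sum $\sum_mc_m$ is the largest eigenvalue of $\bar\rho^{1/2}$ on the block, so it is at least $\sqrt{q/d}$.

The expression $\operatorname{Tr}Q_mZ_xQ_{m'}(I-Z_x)$ is symmetric in $m$ and $m'$. For $m\le m'$, it equals
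$$\operatorname{Tr}Q_mZ_x-\operatorname{Tr}Q_mZ_xQ_{m'}Z_x\ge\operatorname{Tr}Q_m(Z_x-Z_x^2)\ge0.$$
So we may drop the terms with $m\ne m'$.

For $m=m'$, the sum over $x$ equals $\sum z(1-z)$, taken over the eigenvalues $z$ of all the compressions $Q_mZ_xQ_m$. These eigenvalues sum to $ms$. Since $z(1-z)\ge\|z\|/2$ and $\|\cdot\|$ is subadditive, the sum is at least $\|ms\|/2$. By the Cauchy–Schwarz inequality, the block contributes at least
$$\frac12\sum_mc_m^2\|ms\|\ge\frac{(\sum_mc_m)^2}{2\sum_{m\le d}\|ms\|^{-1}}\ge\frac q{2d\sum_{m\le d}\|ms\|^{-1}}$$
to $\mathcal E$. Summing over the blocks and using (25) gives (13).

(c) Since $s=Nt$, the hypothesis gives $\delta:=\min_{1\le m\le d}\|ms\|\ge d^{-1-o(1)}$. The points $0,s,\dots,ds$ are $\delta$-separated modulo one, so
$$\sum_{m\le d}\|ms\|^{-1}\le2\sum_{j\le d}\frac1{j\delta}\le d^{1+o(1)}.$$
By (13), $\varepsilon-\chi_d^*(\varepsilon)\ge d^{-2-o(1)}$.

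For the other direction, let $k'/n'<t<k/n$ be the neighbors of $t$ in the Farey sequence of order $d$. They satisfy $k/n-k'/n'=1/(nn')$ and $n+n'>d$. In particular, $\|nt\|<1/n'$ and $\|n't\|<1/n$. The larger denominator exceeds $d/2$, so the smaller one, $n_0$, satisfies $\|n_0t\|<2/d$. The hypothesis then gives $n_0\ge d^{1-o(1)}$, and hence $k/n-t\le d^{-2+o(1)}$.

For large $d$, Proposition 1(a) applies to $k/n$. The resulting projection mechanism has dimension $n\le d$, satisfies $\varepsilon$-PML, and achieves $\log(n/k)\ge\varepsilon-d^{-2+o(1)}$. ∎
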